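\documentclass[a4paper,10pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,mathrsfs,enumitem}
\setlist[enumerate]{label=(\alph*),noitemsep}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Fun}{\mathscr F}
\DeclareMathOperator{\comp}{comp}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator*{\avg}{avg}

\begin{document}
\title{Approximate Subtour Elimination for Spanning Trees\\
and Arborescences Takes Nearly Cubic Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact extended formulations of the Spanning Tree polytope were recently
shown to need nearly $n^3$ inequalities. We show that even very weak
approximations of the subtour inequalities need that many. A relaxation
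of size $n^{3-\delta}$ cannot enforce $x(E(S))\le |S|-n^{-\gamma}$ for
all~$S$, where $\gamma=\Omega(\delta^2)$, and every linear program of that
size for the Minimum Cost Arborescence problem has integrality gap at
least $n^{\gamma}$. Hence truly subcubic size is possible if and only if
a polynomial gap is accepted. No symmetry is assumed. In contrast,
maximum weight spanning trees can be approximated within $1+\varepsilon$
in size $O_\varepsilon(n^2\log n)$.
\par\medskip
\textbf{Keywords:} Extended Formulations, Integrality Gaps, Nonnegative
Rank, Subtour Elimination.
\end{abstract}

\section{Introduction}
Let $P_n$ be the Spanning Tree polytope of the complete graph on
$\{0\}\cup[n]$, where $[n]:=\{1,\dots,n\}$. Directing the edges of a tree
towards the root~$0$ gives an arborescence, and the convex hull of these
is the Arborescence polytope~$A_n$. Write $E(S)$ for the edges inside a
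node set~$S$, and $\out(S)$ for the arcs leaving it. By theorems of
Edmonds~\cite{Ed67,Ed71}, the two polytopes are described by equations,
nonnegativity, and the subtour inequalities
\begin{align*}
  x(E(S))    &\le |S|-1 &&\forall\ \emptyset\ne S\subseteq\{0\}\cup[n]
                        &&\text{for $P_n$,}\\
  y(\out(S)) &\ge 1     &&\forall\ \emptyset\ne S\subseteq[n]
                        &&\text{for $A_n$.}
\end{align*}
Both have extended formulations of size $O(n^3)$ \cite{Wong,Martin}, and
Goemans asked whether $P_n$ has a smaller one. Khoshkhah and Theis showed
that fooling sets cannot prove a lower bound above $O(n^2)$~\cite{KT1},
nor rectangle coverings one above $O(n^2\log n)$~\cite{KT2}. Recently,
Pokutta proved a cubic lower bound for symmetric formulations~\cite{Po},
and Pelleriti and Pokutta proved $\Omega(n^3/\log^7 n)$ for all exact
formulations~\cite{PP}.

A formulation need not be exact to be useful. A \textit{relaxation of
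size~$N$} of a polytope is a set which contains it and is an affine image
of a polyhedron given by $N$ inequalities and any number of equations. We
say that a relaxation of $P_n$ has \textit{strength}~$\varepsilon$ if its
points satisfy
\[
  x(E(S))\le |S|-\varepsilon\qquad\forall\ \emptyset\ne S\subseteq[n].
\]
A relaxation of $A_n$ has \textit{gap at most}~$\rho$ if, for every
nonnegative cost vector, all its points cost at least $1/\rho$ times as
much as the cheapest arborescence. Strength~$0$ does not even exclude a
cycle. The single-commodity flow model has size $O(n^2)$, but it
guarantees only strength $1/n$ and gap~$n$ (see \cite{GG,PS}). Lower
bounds for exact formulations leave open whether quadratic size suffices
for strength $1/2$, or for gap~$2$. We prove that every truly subcubic
relaxation is polynomially weak.

\begin{theorem}\label{thm:main}
Let $0<\delta\le1$ and $\gamma:=10^{-7}\delta^2$. For all sufficiently
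large~$n$,
\begin{enumerate}
\item no relaxation of $P_n$ of size at most $n^{3-\delta}$ has strength
  $n^{-\gamma}$;
\item no relaxation of $A_n$ of size at most $n^{3-\delta}$ has gap at
  most $n^{\gamma}$, even for $0/1$ costs.
\end{enumerate}
In particular, strength $n^{-o(1)}$ and gap $n^{o(1)}$ each require size
$n^{3-o(1)}$.
\end{theorem}

\begin{corollary}\label{cor:mst}
Let $0<\delta\le 1$ and let $n$ be sufficiently large. Every relaxation
of $P_n$ of size at most $n^{3-\delta}$ underestimates the cost of a
minimum spanning tree by more than $\frac12\lfloor n^{\delta/4}\rfloor$
for some $0/1$ cost vector.
\end{corollary}

For exact formulations, the bound of~\cite{PP} is sharper than ours. For
general relaxations of a fixed strength below~$1$, or of a fixed gap
above~$1$, we know of no earlier superquadratic bound. The next theorem
shows the limits of Theorem~\ref{thm:main}.

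\begin{theorem}\label{thm:upper}
Let $\rho,k\in[n]$ and $0<\varepsilon<1$.
\begin{enumerate}
\item Strength $1/\rho$ and gap at most $\rho$ can be achieved in size
  $O(n^3/\rho)$.
\item There is a relaxation of $A_n$ of size
  $O((k/\varepsilon)^4n^2\log n)$ which satisfies
  $y(\out(S))\ge1-\varepsilon$ whenever $1\le|S|\le k$.
\item There is a relaxation of $P_n$ of size
  $O(\varepsilon^{-8}n^2\log n)$ which approximates the maximum weight of
  a spanning tree within $1+\varepsilon$ for all nonnegative weights.
\end{enumerate}
\end{theorem}

Part~(a) is the usual aggregation of commodities. Together with
Theorem~\ref{thm:main}, it says that size $n^{3-\Omega(1)}$ is attainable
precisely for gaps $n^{\Omega(1)}$. By part~(b), sets of bounded size
cannot prove Theorem~\ref{thm:main}. Part~(c) needs asymmetry, since
symmetric relaxations have cubic size for every fixed factor below
$3/2$~\cite{Po}.

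Our proof borrows from several sources. Approximating the terms of a
nonnegative factorization by functions of few variables, and then
planting a small instance at random, is the method of Chan, Lee,
Raghavendra and Steurer~\cite{CLRS}. Trees with randomly attached leaves
occur in~\cite{PP}, as does the comparison of sets omitting one node with
sets omitting two adjacent nodes. To these we add a fixed-point choice of
the distribution of~$S$ (Lemma~\ref{lem:brouwer}) and a hybrid argument
along a path (Lemma~\ref{lem:step}).

\section{Proof of Theorem~\ref{thm:main}}
For a nonempty $S\subseteq[n]$ and a spanning tree~$T$, directed
towards~$0$, the number of components of the forest induced by~$S$ is
\[
  \comp(S,T)=|S|-|T\cap E(S)|=|T\cap\out(S)|.
\]
For $\varepsilon<1$ the matrix $\comp-\varepsilon$ has no zero entries,
so its support gives no lower bound at all. We show that its nonnegative
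rank is large nonetheless.

\begin{lemma}[Main Lemma]\label{lem:main}
Let $\delta,\gamma$ be as in Theorem~\ref{thm:main}, let $n$ be
sufficiently large, and put $\varepsilon:=n^{-\gamma}$. If $f_j,g_j$ are
nonnegative functions with
\[
  \comp(S,T)-\varepsilon=\sum_{j=1}^N f_j(S)\,g_j(T)
\]
for all nonempty $S\subseteq[n]$ and all spanning trees~$T$, then
$N>2n^{3-\delta}$.
\end{lemma}

The theorem follows by the standard factorization
argument~\cite{Ya,BFPS}.

\begin{proof}[Proof of Theorem~\ref{thm:main} from Lemma~\ref{lem:main}]
Suppose that a relaxation as in (a) or~(b) exists. For each~$S$, the
affine function $|S|-x(E(S))-\varepsilon$, respectively
$y(\out(S))-\varepsilon$, is nonnegative on it. (In case~(b), give
cost~$1$ to the arcs in $\out(S)$ and cost~$0$ to the others.) By Farkas'
lemma, on the lifted polyhedron this function is a nonnegative
combination of the slacks of the inequalities and the constant~$1$.
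Evaluating at one fixed preimage of each tree gives a factorization with
at most $n^{3-\delta}+1$ terms, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mst}]
Intersect the relaxation with the hyperplane $\sum_e x_e=n$ and call the
result~$R$. Let $k:=\lfloor n^{\delta/4}\rfloor$ and
$n':=\lfloor n/k\rfloor$. Fix $k$ disjoint copies of $[n']$ in~$[n]$, and
add the root to each. Averaging the restrictions of~$x$ to the $k$ copies
maps $R$ to a relaxation of $P_{n'}$ of size at most
$n^{3-\delta}\le (n')^{3-\delta/4}$. By Theorem~\ref{thm:main}, it does
not have strength~$1/2$. So there are $x\in R$ and a set~$S$, with copies
$S_1,\dots,S_k$, such that $\sum_i x(E(S_i))>k(|S|-\frac12)$. Give
cost~$0$ to the edges in $\bigcup_iE(S_i)$ and cost~$1$ to the others. A
minimum spanning tree costs $n-k(|S|-1)$, while $x$ costs less than
$n-k(|S|-\frac12)$.
\end{proof}

\subsubsection*{It remains to establish the Main Lemma.}
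In~\cite{KT1}, disconnectedness is witnessed by a triple of nodes.
Likewise, a term of the Wong--Martin factorization looks at three nodes:
the two ends of an arc, and one more node which shows where $S$ lies in
the tree. Given only $n^{3-\delta}$ terms, we will find a tree with a
long path along which a third node is of no use. The terms then behave
like a single flow, whose value is bounded and yet increases by
$\varepsilon/3$ again and again.

Assume that there is a factorization with $N\le 2n^{3-\delta}$. Constants
in $O(\cdot)$ may depend on~$\delta$, and $\Ot(\cdot)$ also hides a factor
$(\log n)^{O(1)}$. Put
\[
  p:=n^{-\delta/100},\quad s:=\lceil 4000/\delta\rceil,\quad
  L:=\lceil12/\varepsilon\rceil,\quad m:=\lceil p^{-2}\rceil,\quad
  M:=L+2L^2(m+1).
\]
Then $s$ is a constant, and we will freely use
\[
  N\le2p^{100}n^3,\quad \tfrac1n\le p^{100},\quad p^s\le n^{-40},\quad
  L^s=O(p^{-1/20}),\quad M\le p^{-3},\quad p^{1/10}=o(\varepsilon).
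\]

Discard the terms with $f_j=0$, and rescale the others so that
$\max f_j=1$. Then $g_j\le n$. Set $f_j(\emptyset):=0$, and add $n^{-6}$
to every~$f_j$. Identifying $S$ with its characteristic vector~$z$, each
$f_j$ now belongs to the set $\Fun$ of functions
$\{0,1\}^n\to[n^{-6},2]$, and
\begin{equation}\label{eq:fact}
  \sum_j f_j(S)\,g_j(T)=\comp(S,T)-\varepsilon_T\quad(S\ne\emptyset),
  \qquad\text{where }\varepsilon_T\ge\varepsilon-2n^{-2}\ge\varepsilon/2 .
\end{equation}
Note that $\Fun$ is closed under substituting constants for variables.

\paragraph{Influences.}
Fix $q\in[0,p]^n$. The symbol $\Ex f$ refers to independent bits $z_a$
with $\Pr[z_a=1]=q_a$. Put $\xi_a:=z_a-q_a$, and write
$\xi_U:=\prod_{a\in U}\xi_a$.

\begin{definition}[Influence, core]
For $f\in\Fun$, $U\subseteq[n]$ and $a\in[n]$, let
\[
  c_U(f):=\frac{\Ex[f\xi_U]}{\Ex f},\qquad
  I_a(f):=\sum_{U\ni a}c_U(f)^2 .
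\]
We call $I_a(f)$ the \textit{influence} of~$a$. The function $f$
\textit{sees} the nodes in $H(f):=\{a\mid I_a(f)\ge p^{26}\}$, and its
\textit{core} is $K(f):=\{a\mid I_a(f)\ge p\}$.
\end{definition}

Clearly $|c_U(f)|\le1$. The $\xi_U$ are orthogonal and
$\Ex\xi_U^2\le p^{|U|}$, so Bessel's inequality gives
$\sum_Up^{-|U|}c_U(f)^2\le\Ex f^2/(\Ex f)^2\le2n^6$. Since
$(3L)^2\le p^{-1/2}$ and $p^{s/2}\le n^{-20}$, it follows that
\begin{equation}\label{eq:tail}
  \sum_{|U|>s}(3L)^{2|U|}c_U(f)^2\le2n^{-14}.
\end{equation}
For the low degrees we need a moment bound of a well-known kind
(cf.~\cite{KV}). Its proof uses Bonami's inequality
\cite[Theorem~9.21]{OD}: a polynomial $Q$ of degree at most~$s$ in
independent uniform signs satisfies $\|Q\|_r\le(r-1)^{s/2}\|Q\|_2$ for
$r\ge2$.

\begin{lemma}\label{lem:moment}
Let $X_a$ be independent random variables with $\Ex X_a=0$, $|X_a|\le1$
and $\Ex X_a^2\le\sigma\le1$. Let
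$Q=\sum_{|U|\le s}b_U\prod_{a\in U}X_a$ and $r:=\lceil\ln n\rceil$. Then
$\|Q\|_{2r}=\Ot(\|b\|_\infty+\sqrt\sigma\,\|b\|_2)$.
\end{lemma}
\begin{proof}
Let $X_a'$ be an independent copy of $X_a$, and $\omega_a$ an independent
uniform sign. As $Q$ is affine in~$X_a$, convexity shows that
$\Ex Q^{2r}$ does not decrease when $X_a$ is replaced by $X_a-X_a'$. This
difference is distributed like $\omega_a(X_a-X_a')$. By convexity again,
replacing it by $2\omega_aX_a$ does not decrease $\Ex Q^{2r}$ either. Do
this for every~$a$, and apply Bonami's inequality to the signs. We get
\[
  \Ex Q^{2r}
  \le(8r)^{sr}\,\Ex\Bigl(\sum_Ub_U^2\prod_{a\in U}X_a^2\Bigr)^r
  \le(8r)^{sr}\sum_{U_1,\dots,U_r}
     b_{U_1}^2\cdots b_{U_r}^2\,\sigma^{|U_1\cup\dots\cup U_r|}.
\]
Given $U_1,\dots,U_{i-1}$, at most $(sr+1)^s$ choices of $U_i$ lie in
their union, and every other choice brings a new factor~$\sigma$. So the
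last sum is at most $\bigl((sr+1)^s\|b\|_\infty^2+\sigma\|b\|_2^2\bigr)^r$.
\end{proof}

\begin{lemma}\label{lem:infl}
There is a number $W=\Ot(1)$ such that, uniformly in $q\in[0,p]^n$ and
$f\in\Fun$,
\begin{enumerate}
\item $\sum_aI_a(f)\le W$, and hence $|H(f)|\le Wp^{-26}$ and
  $|K(f)|\le W/p$;
\item $\sum_U(3L)^{2|U|}c_U(f)^2\le1/p$;
\item $\sum_{U\not\subseteq K(f)}c_U(f)^2=\Ot(\sqrt p)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $b$ be the restriction of $(c_U(f))_U$ to some family of sets of size
at most~$s$, and let $Q:=\sum_Ub_U\xi_U$. By Jensen's inequality and
Lemma~\ref{lem:moment},
\[
  \|b\|_2^2=\frac{\Ex[fQ]}{\Ex f}
  \le\Bigl(\frac{\Ex[fQ^{2r}]}{\Ex f}\Bigr)^{1/(2r)}
  \le(2n^6)^{1/(2r)}\|Q\|_{2r}
  =\Ot\bigl(\|b\|_\infty+\sqrt p\,\|b\|_2\bigr).
\]
As $\|b\|_\infty\le1$, this gives $\|b\|_2=\Ot(1)$. With~\eqref{eq:tail},
we obtain (a) and~(b). If the family consists of the sets not contained
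in $K(f)$, then $\|b\|_\infty\le\sqrt p$, so the same inequality
and~\eqref{eq:tail} give~(c).
\end{proof}

\paragraph{Choosing the densities.}
For an ordered pair $e=(u,v)$ of distinct nodes in~$[n]$, let $f_j^e$ be
$f_j$ with $z_u:=0$ and $z_v:=1$ substituted. Define
\[
  J_e:=\{j\mid u,v\in H(f_j)\},\qquad R_e:=\bigcup_{j\in J_e}K(f_j^e).
\]
Thus $R_e$ lists the ``third nodes'' available to~$e$. These sets depend
on~$q$. We want no node to be on many lists. Setting $q_a:=0$ removes $a$
from all lists, but other nodes may then take its place. A fixed point
resolves this.

\begin{lemma}\label{lem:brouwer}
There is a $q\in[0,p]^n$ such that $q_a=p$ for at least $n/2$ nodes~$a$,
and every node lies in $R_e$ for at most $p^{46}n^2$ pairs~$e$.
\end{lemma}
\begin{proof}
The functions
\[
  w_a(q):=\sum_j\ \sum_{e=(u,v)}I_u(f_j)\,I_v(f_j)\,I_a(f_j^e)
\]
are continuous on $[0,p]^n$, because all denominators are at least
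$n^{-6}$. They satisfy $\sum_aw_a\le NW^3$, and $w_a(q)=0$ whenever
$q_a=0$. Put $\theta:=2NW^3/n$. By Brouwer's theorem, the map of
$[0,p]^n$ to itself with coordinates
\[
  q\longmapsto\min\bigl\{p,\ \max\{0,\ q_a+\theta-w_a(q)\}\bigr\}
\]
has a fixed point~$q$. If $q_a<p$, then $w_a(q)\ge\theta$, which happens
for at most $n/2$ nodes. If $q_a>0$, then $w_a(q)\le\theta$, and this
also holds if $q_a=0$. Each pair $e$ with $a\in R_e$ contributes at least
$p^{53}$ to~$w_a$. So there are at most $\theta p^{-53}=\Ot(p^{47}n^2)$
such pairs.
\end{proof}

From now on, $q$ is this vector.

\paragraph{Choosing the tree.}
Pick a uniformly random sequence of $M$ distinct nodes among those with
$q_a=p$. Join them in this order by a directed path, the
\textit{spine}~$\Sigma$, and join its last node to the root. Divide the
spine, from its first node to its last, into
\[
  h_1,\ \Sigma_1,\ h_2,\ \Sigma_2,\ \dots,\ h_L,\ \Sigma_L .
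\]
Here the $h_i$ are single nodes, the \textit{hubs}, and each $\Sigma_i$
has $2L(m+1)$ nodes. Pair up consecutive nodes of~$\Sigma_i$. This gives
$L(m+1)$ node-disjoint arcs, the \textit{links}. They are split into $L$
consecutive groups, and the links in the $k$th group are named, in order,
\[
  e_{ik1},\ \dots,\ e_{ikm},\ e'_{ik}.
\]
The nodes in $[n]\setminus\Sigma$ are the \textit{leaves}. Attach each
leaf $a$ to the hub $h_{\beta(a)}$, where the $\beta(a)\in[L]$ are
independent and uniform. This defines a random tree~$T$.

We evaluate \eqref{eq:fact} under product distributions specified by a
pattern on the spine and a mode on the leaves. A \textit{pattern} is a
map $\pi\colon\Sigma\to\{0,1,*\}$. It fixes $z_a:=\pi(a)$, except that
for $\pi(a)=*$ the bit keeps its density $q_a=p$. For a link $e=(u,v)$,
the pattern $e^{01}$ has value $0$ at~$u$, value $1$ at~$v$, and $*$
elsewhere. The patterns $e^{10},e^{00},e^{11}$ are defined in the same
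way.

In the \textit{neutral mode}, every leaf keeps its density~$q_a$. Any
other \textit{mode} is a map $\kappa$ from the leaves to~$[L]$. It gives
the leaf $a$ density $Lq_a$ if $\beta(a)=\kappa(a)$, and density~$0$
otherwise. We only use the following maps:
\begin{itemize}
\item the constant maps $i\in[L]$, under which all leaves in $S$ are
  attached to~$h_i$;
\item for $i<L$ and $l\in[m]$, the map $\kappa_{il}$ which equals $i+1$
  on the leaves in $\bigcup_kR_{e_{ikl}}$, and $i$ on the other leaves.
\end{itemize}
There are at most $p^{-3}$ modes. They depend on the spine, but not
on~$\beta$. We write $\Ex_{\pi,\kappa}$ for the expectation under
pattern~$\pi$ and mode~$\kappa$, and
\[
  \Delta_{e,\kappa}f:=\Ex_{e^{10},\kappa}f+\Ex_{e^{01},\kappa}f
                     -\Ex_{e^{11},\kappa}f-\Ex_{e^{00},\kappa}f .
\]
Finally, let $\bar f_j$ be $f_j$ with $z_h:=1$ substituted for all
hubs~$h$.

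\begin{lemma}\label{lem:tree}
With probability $1-o(1)$, the following hold for all $j$, all links~$e$,
and all modes $\kappa,\kappa'$.
\begin{enumerate}
\item $f_j$ sees at most two spine nodes. If it sees a hub, then
  $\bar f_j$ does not see both ends of~$e$.
\item Every node lies in the lists of fewer than $s$ links.
\item If two patterns $\pi,\pi'$ agree on the spine nodes seen by~$f_j$,
  then $|\Ex_{\pi,\kappa}f_j-\Ex_{\pi',\kappa}f_j|=O(p^4)\,\Ex f_j$.
\item If $\bar f_j$ does not see both ends of~$e$, then
  $|\Delta_{e,\kappa}\bar f_j|\le p^4\,\Ex\bar f_j$.
\item If $\kappa,\kappa'$ are not neutral and agree on the leaves in
  $K(f_j^e)$, then
  $|\Ex_{e^{01},\kappa}f_j-\Ex_{e^{01},\kappa'}f_j|
   \le2p^{1/10}\,\Ex f_j^e$.
\end{enumerate}
\end{lemma}
\begin{proof}
A fixed set $V$ lies in $\Sigma$ with probability at most $(2M/n)^{|V|}$.
Conditioned on any of the other spine nodes, a link is uniform among at
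least $n^2/5$ ordered pairs.

\smallskip\noindent(a)
Let $D:=Wp^{-26}$. For a fixed~$j$, the first assertion fails with
probability at most $(2MD/n)^3$. The hubs determine $\bar f_j$, so the
second fails with probability at most $(2MD/n)(5MD^2/n^2)$. Both bounds
are $\Ot(p^{-87}n^{-3})=o(1/N)$.

\smallskip\noindent(b)
By Lemma~\ref{lem:brouwer}, this fails with probability at most
$n(5Mp^{46})^s=o(1)$.

\smallskip
The remaining parts use a common expansion. The distribution given by
$\pi$ and~$\kappa$ has density $\prod_a(1+t_a\xi_a)$ with respect to the
one given by~$q$, for the following numbers~$t_a$. On the spine, $t_a$ is
$1/p$, $-1/(1-p)$ or~$0$, according as $\pi(a)$ is $1$, $0$ or~$*$. On
the leaves, $t_a=0$ in the neutral mode, and otherwise
\[
  t_a=\frac{L\cdot\mathbf 1[\beta(a)=\kappa(a)]-1}{1-q_a}.
\]
With $t_U:=\prod_{a\in U}t_a$, we get for every $f\in\Fun$
\begin{equation}\label{eq:expand}
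  \frac{\Ex_{\pi,\kappa}f}{\Ex f}=\sum_{V\subseteq\Sigma}t_V\,Q_V(f),
  \qquad\text{where }
  Q_V(f):=\sum_{U\subseteq[n]\setminus\Sigma}c_{U\cup V}(f)\,t_U .
\end{equation}
Here $|t_V|\le p^{-|V|}$, and $Q_V(f)$ does not depend on~$\pi$.

Condition on the spine and fix a mode. As functions of~$\beta$, the $t_a$
of the leaves are independent, have mean zero, and satisfy $|t_a|\le2L$.
For any fixed $f\in\Fun$, $V\subseteq\Sigma$, and family $\mathscr U$ of
sets of leaves, we claim that
\begin{equation}\label{eq:conc}
  \Bigl|\sum_{U\in\mathscr U}c_{U\cup V}(f)\,t_U\Bigr|
  \le p^{-1/10}\Bigl(\sum_{U\in\mathscr U}c_{U\cup V}(f)^2\Bigr)^{1/2}
      +\frac1n
\end{equation}
with probability at least $1-3n^{-12}$. Apply Lemma~\ref{lem:moment},
with $X_a=t_a/(2L)$ and $\sigma=1$, to the part with $|U|\le s$. Its
$2r$-norm is at most $\Ot(p^{-1/20})$ times the square root
in~\eqref{eq:conc}. By Markov's inequality, its absolute value exceeds
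the first summand with probability at most $n^{-12}$. The part with
$|U|>s$ has second moment at most $2n^{-14}$ by~\eqref{eq:tail}, so its
absolute value exceeds $1/n$ with probability at most $2n^{-12}$. This
proves the claim.

We use \eqref{eq:conc} fewer than $n^4$ times, always with data
determined by the spine, so we may assume that it holds each time. In
particular, for $f\in\{f_j,\bar f_j\}$ and $V\subseteq\Sigma$,
\begin{equation}\label{eq:light}
  |Q_V(f)|\le p^{-1/10}p^{13}+1/n\le p^{12}
  \qquad\text{if $|V|\le2$ and $V\not\subseteq H(f)$.}
\end{equation}

\smallskip\noindent(c)
Let $f=f_j$. The summands in \eqref{eq:expand} with $V\subseteq H(f)$ are
the same for $\pi$ and~$\pi'$. By~\eqref{eq:light}, the other summands
with $|V|\le2$ contribute at most $M^2p^{-2}p^{12}\le p^4$ in absolute
value. For those with $|V|\ge3$, consider
\[
  Z:=\sum_{V\subseteq\Sigma,\ |V|\ge3}(M/p^2)^{|V|}\,Q_V(f)^2 .
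\]
Average first over $\beta$, using the orthogonality of the~$t_U$, and
then over the spine. By Lemma~\ref{lem:infl}(b), the mean of $Z$ is at
most
\[
  \sum_{U\subseteq[n]}(2L)^{2|U|}c_U(f)^2
     \sum_{V\subseteq U,\ |V|\ge3}\Bigl(\frac{2M^2}{p^2n}\Bigr)^{|V|}
  \le\Bigl(\frac{2M^2}{p^2n}\Bigr)^3\sum_U(3L)^{2|U|}c_U(f)^2
  \le\frac{8}{p^{25}n^3}.
\]
Hence $Z\le p^8$ for all $j$ and all modes, except with probability
$8Np^{-36}n^{-3}=o(1)$. As $\sum_{V\subseteq\Sigma}M^{-|V|}\le3$, the
Cauchy--Schwarz inequality then gives
$\sum_{|V|\ge3}p^{-|V|}|Q_V(f)|\le\sqrt{3Z}\le2p^4$. This bound serves
all patterns at once.

\smallskip\noindent(d)
Let $e=(u,v)$, and apply \eqref{eq:expand} to $\bar f_j$. In
$\Delta_{e,\kappa}\bar f_j$, everything cancels except for the summands
with $V=\{u,v\}$. By~\eqref{eq:light}, these contribute at most
$4p^{-2}p^{12}\,\Ex\bar f_j$ in absolute value.

\smallskip\noindent(e)
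We have $\Ex_{e^{01},\kappa}f_j=Q_\emptyset(f_j^e)\,\Ex f_j^e$. The
summands of $Q_\emptyset(f_j^e)$ with $U\subseteq K(f_j^e)$ are the same
for $\kappa$ and~$\kappa'$. By \eqref{eq:conc} and
Lemma~\ref{lem:infl}(c), the sum of the others has absolute value at most
$p^{-1/10}\,\Ot(p^{1/4})+1/n\le p^{1/10}$ in each mode.
\end{proof}

\paragraph{The flow along the spine.}
Fix a tree $T$ with the properties in Lemma~\ref{lem:tree}, and write
$g_j:=g_j(T)$. For a link~$e$ and a mode~$\kappa$, put
\[
  \varphi(e,\kappa):=\sum_{j\in J_e}g_j\,\Ex_{e^{01},\kappa}f_j,\qquad
  \psi(e,\kappa):=\sum_{j\in J_e}g_j\,\Ex_{e^{10},\kappa}f_j .
\]
We think of $\varphi(e,\kappa)$ as the flow on~$e$. Let $J$ be the set of
those $j$ for which $f_j$ sees no hub. By Lemma~\ref{lem:tree}(a), if
$j\in J_e$, then the ends of $e$ are the only spine nodes seen by~$f_j$.
So the sets $J_e$ of the links are disjoint subsets of~$J$.

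If $S$ contains all hubs, then each of its components meets the spine.
Hence \eqref{eq:fact} gives the first of the bounds
\begin{equation}\label{eq:mass}
  \sum_jg_j\,\Ex\bar f_j\le M\le p^{-3},\qquad
  \sum_{j\in J}g_j\,\Ex f_j\le2p^{-3}.
\end{equation}
The second follows from it, because $\Ex f_j\le2\,\Ex\bar f_j$ for
$j\in J$, by Lemma~\ref{lem:tree}(c) in the neutral mode.

\begin{lemma}\label{lem:link}
For every link $e$ and every mode $\kappa$, we have
$\varphi(e,\kappa)+\psi(e,\kappa)\ge1-O(p)$.
\end{lemma}
\begin{proof}
We have $\comp(S,T)=\sum_az_a-\sum z_uz_v$, where the second sum is over
the arcs of $T$ inside~$[n]$. Substitute $1$ for the hubs in
\eqref{eq:fact}, and apply $\Delta_{e,\kappa}$. Only the monomial of $e$
survives, so
\[
  \sum_jg_j\,\Delta_{e,\kappa}\bar f_j=1 .
\]
The terms with $j\notin J$ contribute $O(p)$, by
Lemma~\ref{lem:tree}(a),(d) and~\eqref{eq:mass}. By
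Lemma~\ref{lem:tree}(c) and~\eqref{eq:mass}, replacing $\bar f_j$ by
$f_j$ for all $j\in J$ changes the sum by $O(p)$. For the same reason the
terms with $j\in J\setminus J_e$ then contribute $O(p)$, as they fail to
see one end of~$e$. Since $f_j\ge0$, the terms with $j\in J_e$ contribute
at most $\varphi(e,\kappa)+\psi(e,\kappa)$.
\end{proof}

Let $\pi$ be a pattern without~$*$. A \textit{run} is a maximal subpath
of the spine on which $\pi=1$. A link $(u,v)$ is an \textit{entry} if
$(\pi(u),\pi(v))=(0,1)$, and an \textit{exit} if $(\pi(u),\pi(v))=(1,0)$.

\begin{lemma}\label{lem:runs}
Let $\pi$ be a pattern without~$*$, and let $\kappa$ be a mode. Suppose
that $\pi=1$ on all hubs, or that $\kappa$ is the constant $i$ and
$\pi(h_i)=1$. Then
\[
  \sum_{\text{entries }e}\varphi(e,\kappa)
  +\sum_{\text{exits }e}\psi(e,\kappa)
  \le(\text{number of runs})-\varepsilon/2+O(p).
\]
In particular, $0\le\varphi(e,\kappa)\le3$ for all links and all modes.
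\end{lemma}
\begin{proof}
Under $\pi$ and $\kappa$, the set $S$ is nonempty, and the hub of every
leaf in $S$ belongs to~$S$. So $\comp(S,T)$ is the number of runs. Take
expectations in~\eqref{eq:fact}, and drop all terms outside the sets
$J_e$ of the entries and exits. For $j\in J_e$, replace $\pi$ by $e^{01}$
or $e^{10}$, as appropriate. By Lemma~\ref{lem:tree}(c)
and~\eqref{eq:mass}, the total error is $O(p)$. For the last assertion,
let $\pi$ vanish only at the tail of~$e$.
\end{proof}

Define $\Phi_i:=\avg_{k\in[L]}\varphi(e'_{ik},i)$ for $i\in[L]$, where
$\avg$ denotes the arithmetic mean.

\begin{lemma}\label{lem:step}
For $1\le i<L$, we have $\Phi_{i+1}\ge\Phi_i+\varepsilon/3$.
\end{lemma}
\begin{proof}
We go from $\Phi_i$ to $\Phi_{i+1}$ in four steps.

First, let $e=e'_{ik}$ and $j\in J_e$. By Lemmas \ref{lem:infl}(a)
and~\ref{lem:tree}(b), the core $K(f_j^e)$ meets
$\bigcup_{k'}R_{e_{ik'l}}$ for at most $sW/p$ values of~$l$. That is an
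$\Ot(p)$ fraction of~$[m]$. For all other~$l$, the modes $i$ and
$\kappa_{il}$ agree on this core, so Lemma~\ref{lem:tree}(e) applies. As
$f_j\ge0$, we obtain
\[
  \avg_l\Ex_{e^{01},\kappa_{il}}f_j
  \ge(1-\Ot(p))\,\Ex_{e^{01},i}f_j-2p^{1/10}\,\Ex f_j^e .
\]
Multiply by $g_j$ and sum over $J_e$. The sum
$\sum_{j\in J_e}g_j\,\Ex f_j^e$ is the flow on $e$ in the neutral mode,
so it is at most~$3$. Since also $\varphi(e,i)\le3$,
\begin{equation}\label{eq:s1}
  \Phi_i\le\avg_{k,l}\varphi(e'_{ik},\kappa_{il})+O(p^{1/10}).
\end{equation}

Second, fix~$l$. Let $\pi$ be $0$ on the $L$ subpaths from the head of
$e_{ikl}$ to the tail of $e'_{ik}$, $k\in[L]$, and $1$ on the rest of the
spine. It has $L+1$ runs, and these contain all hubs. Each $e_{ikl}$ is
an exit, and each $e'_{ik}$ is an entry. Apply Lemma~\ref{lem:runs} in
mode $\kappa_{il}$, eliminate $\psi$ by Lemma~\ref{lem:link}, and divide
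by~$L$. The result is
\begin{equation}\label{eq:s2}
  \avg_k\varphi(e'_{ik},\kappa_{il})
  \le\avg_k\varphi(e_{ikl},\kappa_{il})+1/L+O(p).
\end{equation}

Third, let $e=e_{ikl}$. The modes $\kappa_{il}$ and $i+1$ agree on the
leaves in~$R_e$, and $R_e$ contains $K(f_j^e)$ for every $j\in J_e$.
Summing Lemma~\ref{lem:tree}(e) as in the first step gives
\begin{equation}\label{eq:s3}
  \varphi(e_{ikl},\kappa_{il})\le\varphi(e_{ikl},i+1)+6p^{1/10}.
\end{equation}

Fourth, let $\pi$ have a single run, from the head of $e_{ikl}$ to the
tail of $e'_{i+1,k}$. This run contains $h_{i+1}$. Lemmas \ref{lem:runs}
and~\ref{lem:link} in mode $i+1$ give
\begin{equation}\label{eq:s4}
  \varphi(e_{ikl},i+1)\le\varphi(e'_{i+1,k},i+1)-\varepsilon/2+O(p).
\end{equation}

Averaging over $k$ and $l$ and chaining \eqref{eq:s1}--\eqref{eq:s4}, we
find $\Phi_i\le\Phi_{i+1}-\varepsilon/2+1/L+o(\varepsilon)$. The claim
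follows because $1/L\le\varepsilon/12$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Under the assumption $N\le2n^{3-\delta}$, Lemma~\ref{lem:step} gives
$\Phi_L\ge(L-1)\varepsilon/3>3$, whereas Lemma~\ref{lem:runs} gives
$\Phi_L\le3$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}
All relaxations of $A_n$ below include the constraints $y\ge0$ and
$y(\out(\{v\}))=1$ for $v\in[n]$. Forgetting directions turns them into
relaxations of~$P_n$, in which
\begin{equation}\label{eq:undirected}
  x(E(S))=|S|-y(\out(S))\quad\text{if }0\notin S,\qquad
  x(E(S))\le|S|-1\quad\text{if }0\in S.
\end{equation}

\begin{proof}[Proof of (a)]
Split $[n]$ into $\lceil n/\rho\rceil$ groups of at most $\rho$ nodes.
For each group, require a flow within the capacities~$y$ which sends
$1/\rho$ from each of its nodes to the root. Every arborescence admits
such flows, and they imply $y(\out(S))\ge1/\rho$ for all nonempty
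$S\subseteq[n]$. This gives strength $1/\rho$ by~\eqref{eq:undirected}.
It also gives gap at most~$\rho$, because a nonnegative vector with value
at least $1$ on every $\out(S)$ dominates a point of~$A_n$~\cite{Ed67}.
\end{proof}

\begin{proof}[Proof of (b)]
We use one commodity per node, but record only a color of the head of
each arc. Put $\ell:=\lceil2k/\varepsilon\rceil$ and
$d:=\lceil4k\ell/\varepsilon\rceil$. Fix a list of
$\lceil6d\ln(n+1)\rceil$ colorings $\chi\colon\{0\}\cup[n]\to[d]$ such
that any two nodes have the same color in at most a $2/d$ fraction of
them. By Chernoff's bound, a random list has this property with positive
probability.

For each $a\in[n]$, introduce separate nonnegative variables
$\lambda^-_w$ (inflow), $\lambda^+_v$ (outflow) and $\lambda_{v\chi c}$.
Here $w\in\{0\}\cup[n]$, $v\in[n]$, $\chi$ is in the list, and $c\in[d]$.
For all $v,\chi,c$, impose
\begin{gather*}
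  \lambda_{v\chi c}\le\sum_{w\ne v:\,\chi(w)=c}y_{vw},\qquad
  \sum_{c'}\lambda_{v\chi c'}=\lambda^+_v,\qquad
  \sum_{v'}\lambda_{v'\chi c}=\sum_{w:\,\chi(w)=c}\lambda^-_w,\\
  \lambda^+_v-\lambda^-_v\ge\mathbf 1[v=a]-1/\ell,\qquad
  \sum_w\lambda^-_w\le\ell .
\end{gather*}
The total size is $O(n^2d^2\log n)$, as claimed. An arborescence
satisfies the constraints: send $\max\{0,1-(i-1)/\ell\}$ units along the
$i$th arc of its path from $a$ to the root, and let $\lambda_{v\chi c}$
be the amount going from $v$ to a node of color~$c$ under~$\chi$.

Conversely, take any feasible solution, and let $a\in S\subseteq[n]$ with
$|S|\le k$. For every~$\chi$, the variables of commodity~$a$ satisfy
\[
  y(\out(S))\ge\sum_{v\in S}\ \sum_{c\notin\chi(S)}\lambda_{v\chi c}
  \ge\sum_{v\in S}(\lambda^+_v-\lambda^-_v)
     -\sum_{w\notin S:\,\chi(w)\in\chi(S)}\lambda^-_w .
\]
Averaging over $\chi$ yields
$y(\out(S))\ge1-k/\ell-2k\ell/d\ge1-\varepsilon$.
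\end{proof}

\begin{proof}[Proof of (c)]
Apply (b) with $k:=\min\{n,\lceil1/\varepsilon\rceil\}$.
By~\eqref{eq:undirected}, we have $x(E(S))\le|S|-1+\varepsilon$ if
$2\le|S|\le k$ or $0\in S$, and $x(E(S))\le|S|$ always. It follows that
$x(E(S))\le(1+\varepsilon)(|S|-1)$ for all nonempty~$S$. So
$x/(1+\varepsilon)$ is a convex combination of forests~\cite{Ed71}. With
nonnegative weights, no forest is heavier than a maximum spanning tree.
\end{proof}

\section{Conclusion and Outlook}
Up to a factor $n^{o(1)}$, the Wong--Martin formulation is as small as
any relaxation of strength $n^{-o(1)}$ or gap $n^{o(1)}$. Two questions
remain open. First, the best gap in size $n^{3-\delta}$ lies between
$n^{\Omega(\delta^2)}$ and $O(n^{\delta})$. The square comes from the
factor $L^s$ in our estimates, and we do not know the true exponent.
Second, for undirected minimum spanning trees, Corollary~\ref{cor:mst}
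bounds only the additive error. The sets in our proof are left by few
arcs of the tree but may be entered by many, so the argument does not
apply to undirected cuts. It does not decide whether Minimum Spanning
Tree, or the metric Traveling Salesman problem, has a truly subcubic
relaxation with bounded gap.

\begin{thebibliography}{99}\small
\bibitem{BFPS} G.~Braun, S.~Fiorini, S.~Pokutta, D.~Steurer.
Approximation limits of linear programs (beyond hierarchies).
\textit{Math. Oper. Res.} 40, 2015.
\bibitem{CLRS} S.~O.~Chan, J.~R.~Lee, P.~Raghavendra, D.~Steurer.
Approximate constraint satisfaction requires large LP relaxations.
\textit{J. ACM} 63, 2016.
\bibitem{Ed67} J.~Edmonds. Optimum branchings.
\textit{J. Res. Nat. Bur. Standards} 71B, 1967.
\bibitem{Ed71} J.~Edmonds. Matroids and the greedy algorithm.
\textit{Math. Program.} 1, 1971.
\bibitem{GG} B.~Gavish, S.~C.~Graves. The travelling salesman problem and
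related problems. Working paper, MIT Operations Research Center, 1978.
\bibitem{KT1} K.~Khoshkhah, D.~O.~Theis. Fooling sets and the spanning
tree polytope. arXiv:1701.00350, 2017.
\bibitem{KT2} K.~Khoshkhah, D.~O.~Theis. On the combinatorial lower bound
for the extension complexity of the spanning tree polytope.
arXiv:1702.01424, 2017.
\bibitem{KV} J.~H.~Kim, V.~H.~Vu. Concentration of multivariate
polynomials and its applications. \textit{Combinatorica} 20, 2000.
\bibitem{Martin} R.~K.~Martin. Using separation algorithms to generate
mixed integer model reformulations. \textit{Oper. Res. Lett.} 10, 1991.
\bibitem{OD} R.~O'Donnell. \textit{Analysis of Boolean Functions.}
Cambridge University Press, 2014.
\bibitem{PS} M.~Padberg, T.-Y.~Sung. An analytical comparison of
different formulations of the travelling salesman problem.
\textit{Math. Program.} 52, 1991.
\bibitem{PP} N.~Pelleriti, S.~Pokutta. A near-cubic lower bound on the
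extension complexity of the spanning tree polytope. arXiv:2612.14834,
2026. (An earlier version proves $\Omega(n^2\log n)$.)
\bibitem{Po} S.~Pokutta. (Approximate) symmetric extension complexity of
the spanning tree polytope. arXiv:2606.17017, 2026.
\bibitem{Wong} R.~T.~Wong. Integer programming formulations of the
traveling salesman problem. \textit{Proc. IEEE Int. Conf. Circuits and
Computers}, 1980.
\bibitem{Ya} M.~Yannakakis. Expressing combinatorial optimization
problems by linear programs. \textit{J. Comput. System Sci.} 43, 1991.
\end{thebibliography}
\end{document}
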